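\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{\LARGE\bf A Short Proof of Polynomial-Time Reachability for LTI Systems with Two-Level Lattice Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Ferlez and Shoukry: in fixed state dimension, the exact one-step reachable set of a Linear Time-Invariant (LTI) system with a Two-Level Lattice (TLL) Neural Network (NN) controller is computable in polynomial time. The original proof rests on a theorem that counts the regions of a hyperplane arrangement and on a separate algorithm that enumerates them. We replace both with one observation. In dimension $n$, every ranking of the controller's affine functions, ties included, occurs at the solution of $n$ linear equations whose right-hand sides are $0$ or a small $\delta$. Listing these equations counts and constructs the pieces of the reachable set at once, with no linear programming and no genericity assumption.
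\end{abstract}

\section{Introduction}

To certify a Neural Network (NN) controller, one needs to know which states the closed loop can reach. Ferlez and Shoukry \cite{FS22} showed that one step of this problem is tractable for a Linear Time-Invariant (LTI) plant and a Two-Level Lattice (TLL) controller. Fix the state dimension $n$. Suppose that the TLL has $m$ outputs and size $(N,M)$, and that the current states form a polytope $X_t$ with $N_{X_t}$ constraints. Their main result \cite[Theorem 1]{FS22} says that the next states form a union of $O(m^nN^{2n}/n!)$ compact, convex polytopes, which can be computed in time
\begin{multline}\label{eq:source}
O\big((mN)^{2^{n+1}}\cdot m^{n+2}\cdot n\cdot M\cdot N^{2n+3}\\
\cdot\LP(mN^2+N_{X_t},n)/n!\big).
\end{multline}
Here $\LP$ is the cost of a Linear Program (LP).

The proof in \cite{FS22} delegates most of its work to \cite{FS20}. The controller is affine on the regions of a hyperplane arrangement. These regions are counted by a classical theorem and enumerated by an LP-based algorithm, and the active affine function is then identified on each.

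We prove the same theorem without that machinery. The only geometric fact needed is that a nonempty polyhedron inside an orthant has a vertex, and we include its proof. The argument has two steps:
\begin{enumerate}
\item[\emph{(i)}] Record the outcome of every comparison between the controller's affine functions at a state, and replace each ``$>0$'' by ``$\ge\delta$''. A vertex of the resulting polyhedron has the same outcomes, and it solves $n$ equations from an explicit list (Lemma~\ref{lem:test}).
\item[\emph{(ii)}] Run the TLL on the \emph{ranks} of its affine functions in place of their values. This names the active functions on a closed polytope, whose image is one piece of the reachable set (Theorem~\ref{thm:exact}).
\end{enumerate}
The count is thus the length of a list, and the algorithm is one loop over that list. There is no induction on hyperplanes, no search through neighboring regions, and no LP. Boundary points, degenerate weights and lower-dimensional sets $X_t$ need no separate treatment.

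\noindent\textbf{Related work:}
Dividing the domain of a max-min function according to the order of its affine functions is an established idea \cite{TM,Ov,FS20}, which we retain. Storing a polytope as the affine image of another is the star-set format used in \cite{Tran}. Regions of general arrangements can be enumerated incrementally \cite{EOS} or by reverse search \cite{AF}. Closest to our setting, \v{C}ern\'y et al.\ \cite{CRAH} enumerate the orderings of affine functions, and describe each by its consecutive inequalities as we do. They use an LP-driven recursion together with the classical region count. Their algorithm is output-sensitive, whereas ours is not. For one output, Zanotti \cite{Za} has the sharper count of $O(N^{n+1})$ convex pieces, again by way of arrangements.

The ingredients of Lemma~\ref{lem:test} are also classical. For hyperplanes in general position, regions are commonly counted \cite[Section 6.1]{Mat} or enumerated (see \cite{SG}) through their vertices. Small shifts are standard in counting sign patterns \cite{Wa,PR}. Infinitesimals appear in the test points of \cite{LW} and in symbolic perturbation \cite{EM}. Our contribution is to combine these devices into one short argument that counts, enumerates and handles ties together.

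\section{Preliminaries}

\subsection{Notation}
Write $[N]=\{1,\dots,N\}$. Tuples are sorted in increasing lexicographic order. A constraint is \emph{tight} at a point if it holds there with equality. Time is measured in arithmetic operations and comparisons. As in \cite{FS22}, the dimension $n\ge1$ is fixed, so constants in $O(\cdot)$ may depend on $n$.

\subsection{Two-Level Lattice (TLL) Neural Networks}
We need only the function that a TLL computes. Its realization by ReLU layers is described in \cite{FS22}.

\begin{definition}[TLL NN]
An $m$-output \textbf{TLL NN of size $(N,M)$} computes the map $\mu:\R^n\to\R^m$ with components
\begin{equation}\label{eq:tll}
\mu_k(x)=\max_{j\in[M]}\ \min_{i\in s^k_j}\ \ell^k_i(x),\qquad k\in[m].
\end{equation}
Its \textbf{local linear functions} $\ell^k_1,\dots,\ell^k_N:\R^n\to\R$ are affine, and its \textbf{selector sets} $s^k_j\subseteq[N]$ are nonempty.
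\end{definition}

In \cite{FS22}, each selector set is encoded by an $N\times N$ matrix. All of these matrices can be read in time $O(mMN^2)$.

\section{Problem Formulation}

The set that we want to compute is the following.

\begin{definition}[One-Step Reachable Set]\label{def:reach}
Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and let $\mu$ be as in \eqref{eq:tll}. Let $X_t\subset\R^n$ be a compact, convex polytope given by $N_{X_t}$ linear inequalities. The \textbf{one-step reachable set} is
\[
X_{t+1}=\{Ax+B\mu(x)\mid x\in X_t\}.
\]
\end{definition}

The cost of an LP enters only in the comparison with \eqref{eq:source} and in Section~\ref{sec:box}.

\begin{definition}[LP Complexity]
$\LP(\eta,n)$ is the cost of solving an LP with $n$ variables and at most $\eta$ inequalities. Since the input must be read, $\LP(\eta,n)\ge\eta$.
\end{definition}

\section{Exact Reachability for TLL NN Controllers}

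Our bounds are expressed in terms of
\begin{equation}\label{eq:K}
K=2^n\binom{m\binom N2+n}{n}\le\frac{(mN(N-1)+2n)^n}{n!}.
\end{equation}
If $mN\ge2n$, then $K\le m^nN^{2n}/n!$. Otherwise $K$ is bounded in terms of $n$ alone. Hence $K=O(m^nN^{2n}/n!)$.

\begin{theorem}\label{thm:exact}
In the setting of Definition~\ref{def:reach}:
\begin{enumerate}
\item[(i)] $X_{t+1}$ is a union of at most $K$ compact, convex polytopes $F(P)$, where each $F$ is an affine map and each $P$ is a polytope given by $m(N-1)+N_{X_t}$ inequalities.
\item[(ii)] These polytopes can be computed, as pairs $(F,P)$, in time $O(K\cdot M\cdot(mN^2+N_{X_t}))$.
\item[(iii)] Inequalities for all the images $F(P)$ can be computed in additional time $O(K\cdot(mN+N_{X_t})^{2^n})$.
\end{enumerate}
\end{theorem}

The proof uses two definitions and one lemma.

\begin{definition}[Ranking]
The \textbf{ranking at $x\in\R^n$} is the tuple of permutations $\rho=(\rho_1,\dots,\rho_m)$ in which $\rho_k(i)$ is the position of $(\ell^k_i(x),i)$ when the $N$ such pairs for output $k$ are sorted.
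\end{definition}

Let $\mathcal H$ be the list of all differences $\ell^k_i-\ell^k_j$ with $k\in[m]$ and $i<j$, followed by the $n$ coordinate functions. It has $m\binom N2+n$ entries. For $i<j$, we have $\rho_k(i)>\rho_k(j)$ exactly when $(\ell^k_i-\ell^k_j)(x)>0$. So \emph{the ranking at $x$ depends only on which entries of $\mathcal H$ are positive at $x$.}

\begin{definition}[Test Line]
Choose $n$ entries $h_1,\dots,h_n$ of $\mathcal H$, in list order, with linearly independent gradients. Choose also $e\in\{0,1\}^n$. The resulting \textbf{test line} $y(\delta)=a+\delta b$ is the unique solution of
\begin{equation}\label{eq:test}
h_r(y)=e_r\delta,\qquad r\in[n].
\end{equation}
We allow $b=0$.
\end{definition}

By construction, there are at most $K$ test lines. Along any one of them, $\ell^k_i(y(\delta))$ has the form $\alpha^k_i+\delta\beta^k_i$. Therefore the ranking at $y(\delta)$ is the same for all sufficiently small $\delta>0$, and it is found by sorting the triples $(\alpha^k_i,\beta^k_i,i)$ for each $k$. Call it the \textbf{initial ranking} of the line. No numerical value of $\delta$ is needed to compute it.

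\begin{lemma}\label{lem:test}
The ranking at any $x\in\R^n$ is the initial ranking of some test line.
\end{lemma}

\begin{proof}
Take $\delta>0$ so small that every test line has its initial ranking at $\delta$, and that $\delta\le h(x)$ for every $h\in\mathcal H$ with $h(x)>0$. Let $Q$ be the polyhedron of points $y$ that satisfy, for each $h\in\mathcal H$,
\[
\begin{cases}
h(y)\ge\delta&\text{if }h(x)>0,\\
h(y)\le0&\text{if }h(x)\le0.
\end{cases}
\]
Then $x\in Q$, and all points of $Q$ have the same ranking. Since $\mathcal H$ includes the coordinates, $Q$ lies in an orthant and so contains no line.

Choose $v\in Q$ with as many tight constraints as possible. Their gradients span $\R^n$. Otherwise they would all stay tight along some line through $v$, and a point where that line leaves $Q$ would have one more tight constraint. So $n$ of the tight constraints form a system \eqref{eq:test}, and $v=y(\delta)$ for that test line. Its initial ranking is the ranking at $v$, which is the ranking at $x$.
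\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{(i)} For the initial ranking $\rho$ of each test line, let $P_\rho$ be the set of $x\in X_t$ such that
\begin{equation}\label{eq:P}
\ell^k_i(x)\le\ell^k_j(x)\quad\text{whenever }\rho_k(j)=\rho_k(i)+1.
\end{equation}
This adds $m(N-1)$ inequalities to those of $X_t$. Every state satisfies \eqref{eq:P} for its own ranking, so the $P_\rho$ cover $X_t$ by Lemma~\ref{lem:test}. Define indices $i_1,\dots,i_m$ and an affine map $F_\rho$ by
\begin{align}
\rho_k(i_k)&=\max_{j\in[M]}\ \min_{i\in s^k_j}\ \rho_k(i),\label{eq:active}\\
F_\rho(x)&=Ax+B\big(\ell^1_{i_1}(x),\dots,\ell^m_{i_m}(x)\big)^{\mathsf T}.\notag
\end{align}
For a fixed $x\in P_\rho$, the value $\ell^k_i(x)$ is a nondecreasing function of the rank $\rho_k(i)$. Nondecreasing functions commute with $\min$ and $\max$, so \eqref{eq:tll} and \eqref{eq:active} give $\mu_k(x)=\ell^k_{i_k}(x)$. Consequently,
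\begin{equation}\label{eq:union}
X_{t+1}=\bigcup_\rho F_\rho(P_\rho).
\end{equation}
There are at most $K$ terms. Each is an affine image of a compact, convex polytope, and hence is one itself (possibly empty).

\emph{(ii)} Read the selector sets, and loop over the $K$ choices of $h_1,\dots,h_n$ and $e$. Checking independence and solving \eqref{eq:test} takes time $O(1)$. Forming and sorting the triples takes $O(mN^2)$, and evaluating \eqref{eq:active} takes $O(mMN)$. Writing down $F_\rho$ and $P_\rho$ takes $O(mN+N_{X_t})$.

\emph{(iii)} As in \cite{FS22}, this change of format is done by Fourier--Motzkin elimination. The conditions $x\in P_\rho$ and $z=F_\rho(x)$ are $q=m(N-1)+N_{X_t}+2n$ inequalities in $(x,z)$. To eliminate a coordinate of $x$, keep the inequalities that do not involve it, and require each lower bound on it to be at most each upper bound. This at most squares the number of inequalities. Thus $n$ eliminations describe $F_\rho(P_\rho)$ in time $O(q^{2^n})$.
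\end{proof}

Parts \emph{(i)} and \emph{(ii)} give \cite[Theorem 1]{FS22} for all $m$, $N$, $M$ and $N_{X_t}$. The count is \eqref{eq:K}, and since $\LP(\eta,n)\ge\eta$, the time is
\begin{equation}\label{eq:ours}
O\big(m^n\cdot M\cdot N^{2n}\cdot\LP(mN^2+N_{X_t},n)/n!\big),
\end{equation}
which is within \eqref{eq:source}. If desired, empty pieces can be discarded with one LP each, still within \eqref{eq:ours}.

The statement in \cite{FS22} does not fix a format for the polytopes, but its proof converts them to inequalities at a cost of $O((mN)^{2^{n+1}})$ each. That is the cost of elimination from $O((mN)^2)$ inequalities, so it tacitly takes $N_{X_t}=O((mN)^2)$. In this range, part \emph{(iii)} is also within \eqref{eq:source}.

Some restriction on $N_{X_t}$ is unavoidable for that format. There are $4$-polytopes with $\eta$ facets that have a planar projection with $\Omega(\eta^2)$ vertices \cite{AZ}. Take such a polytope as $X_t$ and the projection as $A$, with $B=0$ and $m=N=M=1$. Each vertex of the polygon $X_{t+1}$ is a vertex of some piece, so the pieces need $\Omega(\eta^2)$ inequalities in total. Yet \eqref{eq:source} is $O(\eta)$ here, because LPs in fixed dimension are solvable in linear time \cite{Meg}.

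\section{Bounding-Box Reachability for TLL NN Controllers}\label{sec:box}

The same pieces give the exact bounding-box result \cite[Theorem 2]{FS22}, with a bound that is smaller by a factor of $m^2N^3$.

\begin{theorem}
In the setting of Definition~\ref{def:reach}, suppose that $X_t\ne\emptyset$. Then the smallest coordinate-aligned box containing $X_{t+1}$ can be computed in time \eqref{eq:ours}.
\end{theorem}

\begin{proof}
For each $\rho$, minimize and maximize every coordinate of $F_\rho$ over $P_\rho$, skipping $P_\rho$ if it is empty. This takes at most $2nK$ LPs, each with at most $mN^2+N_{X_t}$ inequalities. By \eqref{eq:union}, the extreme values found in each coordinate are the endpoints of the box.
\end{proof}

\section{Conclusions}

We have shown that exact one-step reachability under a TLL controller reduces to solving $n\times n$ linear systems and sorting. The margin $\delta$ is what makes this possible. Without it, many rankings can meet at one vertex and must be told apart by further work. With it, a vertex determines its ranking, so a single list both bounds the number of pieces and produces them.

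\end{document}
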